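# A Simple Approximation Algorithm for Aversion k-Clustering via Tree Covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *aversion k-clustering problem* asks for a partition of a finite metric space into $k$ clusters. Every point pays its distance to the farthest member of its cluster, and the total payment is to be minimized. Gupta, Guruganesh and Schmidt gave a $(216+\varepsilon)$-approximation using a primal-dual algorithm and a non-local rounding step.

We give a short, self-contained proof of a deterministic 96-approximation. The algorithm solves one linear program, greedily merges the points into a tree, and runs a dynamic program on that tree. The analysis meets the bound on the number of clusters by a single exchange between two solutions.

**Keywords and phrases** Approximation algorithms, clustering, LP rounding, laminar families

## 1 Introduction

We study the *aversion k-clustering problem*. Its input is a set of clients in a metric space and an integer $k$, and its output is a partition of the clients into $k$ clusters. A client pays the largest distance between itself and a member of its cluster. We want to minimize the sum of these payments.

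The problem comes from the work of Kroer and Sandholm [8] on abstractions of extensive-form games, where a cluster is a set of game states that are treated as one. It is awkward for the usual $k$-median methods, because moving one client into a cluster can raise the payment of everyone already there. Gupta, Guruganesh and Schmidt [3] proved that it nevertheless has a constant-factor approximation, with ratio $216+\varepsilon$. Theirs is the only earlier proof that we know of. We give a simpler one, with a smaller constant.

▶ **Theorem 1.** *There is a deterministic polynomial-time 96-approximation algorithm for the aversion k-clustering problem in arbitrary metric spaces.*

The only outside result we use is that linear programs can be solved in polynomial time.

### 1.1 Our Techniques

The proof in [3] first passes to a *local k-median problem*, in which facilities have limited ranges. A modified Jain–Vazirani algorithm [6] and a search for the Lagrange multiplier produce two solutions, one with too few facilities and one with too many. Clients are then rerouted until the two solutions form a forest. Finally, an induction cuts the forest into many subtrees that each save one facility, and the cheapest of them are used.

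We move to a tree *before* looking for integral solutions. A greedy merging rule turns a fractional cover of the clients by balls into a fractional cover by the nodes of a tree. On a tree the best cover with at most $k$ nodes can be computed exactly, so it only remains to show that a cheap one exists.

An existence proof may use *exact* optima of the Lagrangian relaxation, and this makes the rounding short. We take two such optima and exchange their contents in one subtree. One of the resulting covers has at most $k$ nodes. It cannot be expensive, since otherwise the other would beat the optimum. Thus we need no primal-dual algorithm, no search for a multiplier, no rerouting, and no decomposition into subtrees.

Local $k$-median plays no part in this argument. The second theorem of [3], a constant-factor bicriteria approximation for the instances produced by their reduction, follows as a consequence. The definitions are in Section 3.3.

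▶ **Theorem 2.** *For local k-median instances arising from aversion k-clustering, one can compute in polynomial time a solution that stretches the ranges by a factor of at most 3. For every $\gamma\ge1$, its cost is at most $144(\gamma+1)$ times that of any solution that stretches them by at most $\gamma$.*

The analysis in [3] takes $\gamma=3$. It obtains a smaller cost factor than Theorem 2, but stretches the ranges by 27.

**Related work.** Our tree is a variant of the LP-aware reduction of Chakrabarty, Goyal and Krishnaswamy [1] for non-uniform $k$-center. At each level they choose, among the surviving representatives, one that is least covered by the lower levels. This preserves fractional feasibility. We must also preserve cost, so we choose among all remaining clients one that is most served at the current level, and merge whole parts around it. On a single level, this is the familiar filtering step for $k$-center with outliers [1, 4]. Hierarchical decompositions have also been used for minimizing the sum of radii [2, 5].

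Lemma 5 is a standard use of systematic sampling [9], in the spirit of Kolen's integrality results for location problems on trees [7]. The dynamic program is of the usual kind for medians on trees (see Tamir [10]). Bracketing $k$ between two Lagrangian solutions follows Jain and Vazirani [6], and comparing them by the *deficiency* of a subtree is taken from [3]. Our contribution is the modified merging rule, the single exchange in Lemma 6, and the resulting proof.

## 2 Preliminaries

Let $C$ be a set of $n$ clients with rational metric distances $D$, and let $k\ge1$. The cost of a partition $\mathcal C$ of $C$ is

$$c_a(\mathcal C):=\sum_{K\in\mathcal C}\sum_{j\in K}\max_{j'\in K}D(j,j')\;\le\;\sum_{K\in\mathcal C}|K|\operatorname{diam}(K).$$

Splitting a cluster never increases the cost, so we allow partitions into at most $k$ clusters. Let $opt$ be the least cost of such a partition.

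We may assume that $\operatorname{diam}(C)>0$. Let $\delta$ be the smallest positive distance between clients. Define the radii

$$r_0:=0,\qquad r_\ell:=4^{\ell-1}\delta\quad(1\le\ell\le L),$$

where $L$ is the first index with $r_L\ge\operatorname{diam}(C)$. We call $0,\dots,L$ the *levels*. Their number is polynomial in the input size. For every distance $d$ between clients, including $d=0$, some level $\ell$ satisfies $d\le r_\ell\le4d$.

## 3 Solving the aversion k-clustering problem via tree covers

We relax the problem to covering the clients with $k$ balls, where a client pays the radius of the ball that serves it. The variable $y_{i,\ell}$ stands for opening the ball of radius $r_\ell$ around client $i$, and $x_{j,\ell}$ stands for serving client $j$ at level $\ell$.

$$\begin{aligned}
\min\quad&\sum_{j,\ell}r_\ell\,x_{j,\ell}&&\text{(LP)}\\
\text{s.t.}\quad&\sum_\ell x_{j,\ell}=1&&\forall j\\
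&x_{j,\ell}\le\sum_{i:\,D(i,j)\le r_\ell}y_{i,\ell}&&\forall j,\ell\\
&\sum_{i,\ell}y_{i,\ell}\le k\\
&x,y\ge0.
\end{aligned}$$

Let $lp$ be the optimal value.

▶ **Lemma 3.** $lp\le4\cdot opt$.

**Proof.** In each cluster $K$ of an optimal partition, take a client $i$ whose payment $d$ is smallest, and a level $\ell$ with $d\le r_\ell\le4d$. Set $y_{i,\ell}=1$, and $x_{j,\ell}=1$ for all $j\in K$. Set all remaining variables to zero. This is feasible because $K$ lies within distance $d$ of $i$. Each $j\in K$ contributes at most $4d$, which is at most four times its own payment. ◀

### 3.1 Good fractional solutions on a tree

Fix an optimal solution $(x,y)$ of (LP). Starting from the partition $P_{-1}$ of $C$ into singletons, we build successively coarser partitions $P_0,\dots,P_L$. To build $P_\ell$, declare all parts of $P_{\ell-1}$ *unused*, and repeat the following until none is unused.

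1. Among all clients in unused parts, choose a *pivot* $p$ that maximizes $x_{p,\ell}$.
2. Take all unused parts that contain a client within distance $2r_\ell$ of $p$. Declare them used, and make their union $v$ a part of $P_\ell$.
3. Give $v$ the *radius* $r(v):=r_\ell$ and the *weight* $z_v:=x_{p,\ell}$.

Since $r_L\ge\operatorname{diam}(C)$, we have $P_L=\{C\}$. The parts of $P_0,\dots,P_L$ are therefore the nodes of a rooted tree $T$, in which the parent of a part is the part containing it on the next level. Equal sets on different levels count as different nodes.

▶ **Lemma 4.** *The tree $T$ has the following properties:*

1. *$\operatorname{diam}(v)\le8r(v)$ for every node $v$.*
2. *$z_v\ge x_{j,\ell}$ whenever $j\in v\in P_\ell$.*
3. *$\sum_v z_v\le k$.*

**Proof.** The parts of $P_0$ have diameter zero. For $\ell\ge1$, induction shows that every client of $v\in P_\ell$ is within $2r_\ell+8r_{\ell-1}\le4r_\ell$ of the pivot of $v$. This gives Property 1.

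Property 2 holds because every client of $v$ was a candidate when the pivot of $v$ was chosen.

Once a pivot of level $\ell$ has been processed, all clients within $2r_\ell$ of it lie in used parts. Hence the pivots of level $\ell$ are more than $2r_\ell$ apart, and no client $i$ is within $r_\ell$ of two of them. Summing the second constraint of (LP) over these pivots gives $\sum_{v\in P_\ell}z_v\le\sum_i y_{i,\ell}$. Summing over the levels gives Property 3. ◀

For a set $S$ of nodes, let

$$c_j(S):=\min\{r(v): j\in v\in S\},\qquad c(S):=\sum_{j\in C}c_j(S),$$

where $\min\emptyset=\infty$. We call $S$ a *cover* if every client lies in some node of $S$. The weights yield a cover that is good on average.

▶ **Lemma 5.** *There is a random cover $Q$ with $\mathbb E\,|Q|\le k$ and $\mathbb E\,c(Q)\le lp$.*

**Proof.** Give each node $v$ the interval $[h_v,h_v+z_v)$, where $h_v$ is the total weight of the proper ancestors of $v$. Choose $\theta\in[0,1)$ uniformly, and let $Q$ consist of the nodes whose intervals meet $\theta+\mathbb Z$. A half-open interval of length $a$ meets $\theta+\mathbb Z$ with probability $\min\{a,1\}$, and always does so if $a\ge1$. In particular, $\mathbb E\,|Q|\le\sum_vz_v\le k$.

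Fix a client $j$ and a level $\ell$. The nodes of levels $0,\dots,\ell$ that contain $j$ have consecutive intervals. By Property 2, their union is an interval of length at least $x_{j,0}+\dots+x_{j,\ell}$. For $\ell=L$ this sum is 1, so $Q$ is always a cover. For general $\ell$ we get $\Pr[c_j(Q)>r_\ell]\le\sum_{m>\ell}x_{j,m}$. Since $r_0=0$,

$$\mathbb E\,c_j(Q)=\sum_{\ell<L}(r_{\ell+1}-r_\ell)\Pr[c_j(Q)>r_\ell]\le\sum_m r_m\,x_{j,m}.$$

Summing over $j$ completes the proof. ◀

### 3.2 Rounding

We first make $T$ binary. While some node $v$ has more than two children, insert the union of two of them as a new node between these two and $v$, with radius $r(v)$. The bound $\operatorname{diam}(v)\le8r(v)$ still holds for all nodes, and Lemma 5 is unaffected. The nodes containing a given client still form a leaf-to-root path along which the radii do not decrease. We write $T_v$ for the set consisting of $v$ and its descendants.

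▶ **Lemma 6.** *Some cover with at most $k$ nodes has cost at most $3\cdot lp$.*

**Proof.** The set of all nodes is a cheapest cover, so it costs at most $lp$ by Lemma 5. We may therefore assume that $T$ has more than $k$ nodes.

*Two optimal covers.* For $\lambda\ge0$, call a cover *$\lambda$-optimal* if it minimizes $c(S)+\lambda|S|$ over all covers $S$. Consider the set of $\lambda$ for which some $\lambda$-optimal cover has more than $k$ nodes, and the set for which some $\lambda$-optimal cover has at most $k$ nodes. The first contains 0. The second contains all large $\lambda$, since the root alone is a cover. Both are closed, as there are finitely many covers, and their union is $[0,\infty)$. So they intersect: for some $\lambda$ there are $\lambda$-optimal covers $A$ and $B$ with $|A|\le k<|B|$.

Comparing them with the random cover of Lemma 5 gives

$$c(A)+\lambda|A|=c(B)+\lambda|B|\le lp+\lambda k.\tag{1}$$

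If $|A|=k$, then $c(A)\le lp$ and we are done. Assume that $|A|<k$, and put $t:=|B|-k\ge1$.

*The exchange.* Define the deficiency of a node $v$ as $\mathsf{df}(v):=|B\cap T_v|-|A\cap T_v|$. The root has deficiency at least $t+1$. Let $v$ be a deepest node with $\mathsf{df}(v)\ge t+1$, and let $U:=T_v\setminus\{v\}$. Exchange $A$ and $B$ on $U$, and add $v$ to both:

$$A':=(A\setminus U)\cup(B\cap U)\cup\{v\},\qquad B':=(B\setminus U)\cup(A\cap U)\cup\{v\}.$$

The node $v$ has at most two children, each of deficiency at most $t$, so $|B\cap U|-|A\cap U|\le2t$. Thus

$$|A'|\le|A|+2t+1,\qquad |B'|\le|B|-\mathsf{df}(v)+1\le k.$$

*The cost.* A client $j\notin v$ lies in no node of $T_v$, so $c_j(A')=c_j(A)$ and $c_j(B')=c_j(B)$. Now let $j\in v$, and consider a node of $A$ that attains $c_j(A)$. If this node lies in $U$, it belongs to $B'$. Otherwise it is $v$ or an ancestor of $v$, and $v\in B'$ serves $j$ at least as cheaply. Hence $c_j(B')\le c_j(A)$, and symmetrically $c_j(A')\le c_j(B)$. It follows that $A'$ and $B'$ are covers, and that

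$$c(A')+c(B')\le c(A)+c(B).$$

Since $A$ is $\lambda$-optimal, $c(A)-c(A')\le\lambda(|A'|-|A|)\le(2t+1)\lambda$. Using $t\ge1$ and then (1), we conclude that

$$c(B')\le c(B)+(2t+1)\lambda\le3\,\bigl(c(B)+t\lambda\bigr)\le3\cdot lp.$$

So $B'$ is the required cover. ◀

The algorithm does not compute $Q$, $\lambda$, $A$ or $B$. It finds the best cover directly.

▶ **Lemma 7.** *A cheapest cover with at most $k$ nodes can be found in polynomial time.*

**Proof.** For a node $v$, an integer $0\le m\le k$ and $\rho\in\{r_0,\dots,r_L,\infty\}$, let $F(v,m,\rho)$ be the minimum of $\sum_{j\in v}\min\{\rho,c_j(S)\}$ over all $S\subseteq T_v$ with $|S|\le m$. Let $G(v,m,\rho)$ be the same minimum subject to $v\notin S$. Then

$$F(v,m,\rho)=\min\bigl\{G(v,m,\rho),\;G(v,m-1,\min\{\rho,r(v)\})\bigr\},$$

where the second option is omitted if $m=0$. At a leaf, $G(v,m,\rho)=|v|\cdot\rho$. At any other node, $G(v,m,\rho)$ is the minimum of $\sum_uF(u,m_u,\rho)$ over all ways to split $m=\sum_um_u$ among the at most two children $u$ of $v$. The tree has $O(nL)$ nodes, so the tables can be filled bottom-up in polynomial time. Tracing back from $F(\text{root},k,\infty)$ gives the cover. ◀

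**Proof of Theorem 1.** Solve (LP), build the binary tree $T$, and compute a cheapest cover $S$ with at most $k$ nodes. Assign each client $j$ to a node of $S$ that attains $c_j(S)$. This defines a partition $\mathcal C$ into at most $k$ clusters, each contained in its node. Lemmas 4, 6 and 3, in this order, give

$$c_a(\mathcal C)\le\sum_{K\in\mathcal C}|K|\operatorname{diam}(K)\le8\,c(S)\le24\cdot lp\le96\cdot opt.\tag{2}$$

All steps are deterministic and take polynomial time. ◀

### 3.3 Recovering the result for local k-median

The local $k$-median instance that [3] associates with $(C,D)$ has a facility $p=p_{ab}$ for every pair $a,b\in C$, possibly with $a=b$. Its range and its distances to the clients are

$$\mathsf R_p:=D(a,b)/2,\qquad D(j,p):=\min\{D(j,a),D(j,b)\}+\mathsf R_p.$$

A solution opens at most $k$ facilities and assigns each client $j$ to an open facility $p$, at cost $D(j,p)$. It *stretches the ranges by at most $\gamma$* if every assignment satisfies $D(j,p)\le\gamma\mathsf R_p$. The translation between the two problems below follows [3].

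**Proof of Theorem 2.** Take any solution that has cost $W$ and stretches the ranges by at most $\gamma$. If it assigns $j$ and $j'$ to the same facility $p$, then the triangle inequality in $C$ and the bound $\mathsf R_p\le D(j,p)$ give

$$D(j,j')\le D(j,p)+D(j',p)\le D(j,p)+\gamma\mathsf R_p\le(\gamma+1)D(j,p).$$

Grouping the clients by facility therefore shows that $opt\le(\gamma+1)W$.

Now compute the partition $\mathcal C$ of Theorem 1. For each $K\in\mathcal C$, choose $a,b\in K$ with $D(a,b)=\operatorname{diam}(K)$, and assign all of $K$ to $p=p_{ab}$. Every $j\in K$ has $D(j,p)\le\frac32\operatorname{diam}(K)=3\mathsf R_p$. By (2), the total cost is at most $\frac32\cdot96\cdot opt\le144(\gamma+1)W$. ◀

## 4 Final Thoughts and Conclusions

The ratio 96 is the product of three losses: a factor 4 for rounding the radii, a factor 8 for passing to a tree, and a factor 3 for the exchange. We have not tried to make it smaller at the price of a longer proof.

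The argument charges each client the full radius of the node that serves it. In a general local $k$-median instance, a client may pay much less than the range of its facility. Our proof therefore does not answer the question in [3] of whether all such instances admit a constant-factor bicriteria approximation.
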